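# In Congestion Games of Degree $d\ge2$ with Actions of Size $D$, Taxes Miss Optimal Approximation by $\Theta(\sqrt{\log D/D})$ Unless $\mathsf{NP}\subseteq\mathsf{BPP}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For atomic congestion games with polynomial resource costs of degree $d$ and non-negative coefficients, Paccagnan and Gairing proved that the minimum social cost is NP-hard to approximate below the Bell number $\mathcal B(d+1)$, and that taxes attain this factor. Their hard instances use very large actions. We determine how far the factor can be improved when every action contains at most $D$ resources.

For every fixed $d\ge2$, the improvement is of order $\sqrt{\log D/D}$. First, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial time algorithm achieves the ratio $\mathcal B(d+1)-C_d\sqrt{\log D/D}$. Second, a randomized algorithm, polynomial for each fixed $D$, achieves $\mathcal B(d+1)-c_d\sqrt{\log D/D}$. The best price of anarchy of taxes over mixed equilibria remains $\mathcal B(d+1)$ for every $D$, so the two bounds also measure what is lost by using taxes in place of direct control.

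## 1. Introduction

In a congestion game (Rosenthal 1973), agents select sets of resources, and a resource becomes more costly as more agents select it. Paccagnan and Gairing (2021) identified the best factor within which the social cost can be minimized in polynomial time. They also showed that a planner can reach this factor with taxes, without dictating any choice.

As their hardness gap approaches its limit, the number of resources in a single action grows without bound. In applications this number is often small even when the system is large: a route has few hops, and a job occupies few machines. With one resource per action, the problem is a minimum cost flow and can be solved exactly. This raises a question: *how far can the optimal factor be improved when each action uses at most $D$ resources?*

We answer it, up to constants depending only on the degree, for polynomial costs of degree at least two.

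> *For these costs and fixed $D$, efficient centralized algorithms beat the best worst-case guarantee of taxes over mixed equilibria. Their advantage is of order $\sqrt{\log D/D}$, and no more unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

### Significance and comparison with existing results

The Bell number is attained by the rounding algorithm of Makarychev and Sviridenko (2018), and by the taxes of Bilò and Vinci (2019) and Paccagnan and Gairing (2021). None of these guarantees improves with $D$, and the hardness theorem in the last work gives no rate in $D$. We know of no earlier bound of either kind for $d\ge2$ and general $D$.

The rate cannot be reached from the natural relaxation, which sees only fractional loads. Let $q$ be a prime, take the points of $\mathbb F_q^3$ as resources of cost $x^2$, and let agent $i\in\mathbb F_q$ choose one of the planes $z_0+iz_1+i^2z_2=b$. Here $D=q^2$, and the uniform fractional solution has all loads equal to one and value $q^3$. Any two chosen planes meet in a line and any three in a point. Every allocation therefore costs $(5-O(1/\sqrt D))q^3$, while $\mathcal B(3)=5$.

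### 1.1. Congestion games with short actions

There are $N$ agents, and agent $i$ has an explicitly listed set $\mathcal A_i$ of actions. Each action is a set of at most $D$ resources. If $|a|_r$ agents use resource $r$ in the allocation $a$, each of them pays $\ell_r(|a|_r)$ for it. Writing $c_r(x)=x\ell_r(x)$ and $c_r(0)=0$, the social cost is
$$\mathrm{SC}(a)=\sum_r c_r(|a|_r).$$
MinSC is the problem of minimizing it. The ratio of a randomized algorithm refers to its expected cost.

A taxation mechanism may inspect the whole game, and adds a tax $\tau_r(|a|_r)$ to the payment of every user of $r$. Its price of anarchy is the worst ratio between the social cost of an equilibrium and the minimum social cost.

For a non-decreasing $\ell:\mathbb N\to\mathbb R_{>0}$ with $c(x)=x\ell(x)$ convex, the factor of Paccagnan and Gairing is
$$\rho_\ell=\sup_{k\in\mathbb N}\frac{\mathbb E\,c(\mathrm{Poi}(k))}{c(k)}.\tag{1}$$
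A game has *degree $d$* if every $\ell_r$ is a polynomial of degree at most $d$ with non-negative coefficients, which may vary with $r$. Over this class, (1) is largest for $\ell(x)=x^d$ and $k=1$, where it equals $\mathcal B(d+1)$.

*Notation.* Throughout, $\delta=\sqrt{\ln D/D}$ and $(x)_m=x(x-1)\cdots(x-m+1)$.

### 1.2. Our contributions

**Inapproximability with short actions.** The lower bound is not limited to polynomials.

**Theorem 1.** *Let $\ell$ be positive and non-decreasing with $x\ell(x)$ convex, and suppose that the supremum in (1) is finite and attained. There is a constant $C$ such that the following holds for every $D\ge3$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial time algorithm approximates MinSC within $\rho_\ell-C\sqrt{\ln D/D}$ on games in which all resources have cost $\ell$ and all actions have size $D$.*

The reduction divides the occurrences of each variable of a hard constraint satisfaction problem into random groups. A counting argument shows that, on NO instances, no allocation does much better than throwing balls into bins.

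**A matching algorithm.** The lower bound has the right order, logarithm included.

**Theorem 2.** *For every integer $d\ge2$ there is $c_d>0$ such that, for every $D\ge2$, a randomized algorithm approximates MinSC within $\mathcal B(d+1)-c_d\sqrt{\ln D/D}$ on games of degree $d$ with actions of size at most $D$. On inputs of size $n$ it runs in time $n^{O_d(D)}$.*

The algorithm solves a lifted linear program and considers how its actions overlap. When large overlaps are common, making pairs of agents avoid each other gains enough. Otherwise, the logarithmic factor comes from triples. Two thirds of the agents play at random, and each remaining agent picks, among $D^{\Omega(1)}$ candidates, one that tends to avoid the resources where two random agents meet. This step uses the third difference of $c_r$, which is why we require $d\ge2$.

**The loss from using taxes.** Short actions do not help taxation mechanisms.

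**Corollary 1.** *Fix $d\ge2$, and consider games of degree $d$ with actions of size at most $D$. The best price of anarchy of a taxation mechanism over mixed Nash equilibria is $\mathcal B(d+1)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, it exceeds the best ratio of a randomized polynomial time algorithm by $\Theta(\sqrt{\log D/D})$.*

### 1.3. Related work

**Computational lower bounds.** Meyers and Schulz (2012) and Roughgarden (2014) gave early inapproximability results for MinSC. The tight bound of Paccagnan and Gairing builds on the partition systems of Feige (1998), and Fischer et al. (2023) extend it to weighted agents. Randomized degree reduction was used by Trevisan (2001) and by Lee and Manurangsi (2024). The reduction closest to ours is that of Lee et al. (2024) for set packing, which also combines the theorem of Chan (2016) with sparsification and variable gadgets.

**Taxation mechanisms.** Caragiannis et al. (2010) obtained the tight factor $2$ for linear costs, and the lower bound in Corollary 1 is the standard symmetric-equilibrium argument known from that setting. Paccagnan et al. (2021) study taxes that use only local information.

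**Approximation algorithms.** For constraint satisfaction with $D$ occurrences per variable, Håstad (2000) beats a random assignment by $\Omega(1/D)$. Barak et al. (2015) obtain $\Omega(1/\sqrt D)$ for odd parity constraints and for triangle-free instances. From them we borrow the division into random and responding agents, and the use of cubic terms. Their results do not apply here, since an agent may have arbitrarily many actions and neighbours, and triangles cannot be excluded. We also use the lifting of Sherali and Adams (1990), Gaussian vectors like those of Carlson et al. (2021) for graphs with few triangles, and an acceptance rule in the style of Alaei (2014).

### 1.4. Roadmap

Section 2 proves Theorem 1. Section 3 proves Theorem 2 and Corollary 1, with four technical lemmas deferred to the appendix.

## 2. Hardness of approximation

### 2.1. Background tools

Let $q\in[D,2D]$ be a prime, and let $\mathcal C=\{(a+bj)_{j=1}^D:a,b\in\mathbb F_q\}$. This is a proper subgroup of $\mathbb F_q^D$ with $q^2$ elements, and every pair of its coordinates is uniformly distributed. A *constraint* requires a given tuple of $D$ distinct variables to lie in a given coset of $\mathcal C$. Chan's theorem on pairwise independent subgroups specializes as follows.

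**Proposition 1 (Chan 2016).** *For every $\varepsilon>0$, given a list of constraints, it is NP-hard to distinguish between:*

- *YES: some assignment satisfies a fraction $1-\varepsilon$ of them;*
- *NO: no assignment satisfies more than a fraction $2q^{2-D}$.*

Let $k$ attain (1), and let $P\sim\mathrm{Poi}(k)$. We have $c(x+1)\Pr[\mathrm{Poi}(x)>x]\le\rho_\ell\,c(x)$ for $x\ge1$, and this probability is bounded away from zero. So $c$ grows at most exponentially, and $V=\mathbb E\,c(P)^2$ is finite.

Let $X\sim\mathrm{Bin}(kq,1/q)$. It is dominated by $P$ in the convex order, and by Le Cam's inequality the two can be coupled to differ with probability at most $k/q$. Convexity of $c^2$ and Cauchy–Schwarz give
$$\mathbb E\,c(X)^2\le V,\qquad \mathbb E\,c(X)\ge\rho_\ell\,c(k)-\sqrt{kV/q}.\tag{2}$$

### 2.2. Reduction

Repeat every constraint a sufficiently large constant number of times, divisible by $kq$. Let $N$ be the resulting number of constraints, and $n_u$ the number of occurrences of variable $u$. Since $\sum_un_u=ND$ and every $n_u$ is large,
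$$\prod_u(n_u+1)^q\le2^N.\tag{3}$$

The game is built as follows.

- Variable $u$ receives $n_u/(kq)$ *groups*. A group has *slots* $1,\dots,kq$, and its own $q$ resources, indexed by $\mathbb F_q$.
- The occurrences of $u$ are matched to its slots by a uniformly random bijection, independently for each $u$.
- Each constraint is an agent, with one action for each of its $q^2$ satisfying assignments. The action writes these values into the agent's $D$ slots. Writing $z$ into slot $j$ uses resource $z+j$ of that group.

Every action has size $D$, and there are $M=ND/k$ resources. The social cost depends only on the *pattern* in $\mathbb F_q^{ND}$ written into the slots.

### 2.3. Proof of the result

**Completeness.** In a YES instance, let the agents of satisfied constraints follow the good assignment. In all but $\varepsilon ND$ groups the slots then agree, so each resource has load $k$. Any other group costs at most $c(kq)$. For small enough $\varepsilon$, the minimum cost is at most $(1+1/D)Mc(k)$.

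**Soundness.** We first show that no pattern is much more likely to be available than in a fully random instance.

**Lemma 1.** *In a NO instance, any fixed pattern is written by some allocation with probability at most $(4q^{2-D})^N$.*

*Proof.* Let $p_u$ be the empirical distribution of the pattern on the slots of $u$. An allocation can write the pattern only if its values on the occurrences of each $u$ have empirical distribution $p_u$. In that case, the bijection for $u$ succeeds with probability one over a multinomial coefficient. By the standard bound on type classes (Cover and Thomas 2006, Theorem 11.1.3), this is at most $(n_u+1)^q\prod p_u(z)$, where the product runs over the values $z$ that the allocation gives to the occurrences of $u$.

Sum over all allocations and use (3). The sum factors over the agents, and is at most $2^N\prod_i\pi_i$. Here $\pi_i$ is the probability that constraint $i$ holds when each variable $u$ is drawn independently from $p_u$. In a NO instance the average of the $\pi_i$ is at most $2q^{2-D}$, so the AM–GM inequality finishes the proof. ∎

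In a uniformly random pattern, every slot uses an independent uniform resource of its group. The loads are distributed as $X$ and are negatively associated (Dubhashi and Ranjan 1998). Since $c$ is non-decreasing and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, every $\lambda\ge0$ satisfies
$$\mathbb E\,e^{-\lambda\,\mathrm{SC}}\le\exp\big(M(-\lambda\,\mathbb E\,c(X)+\lambda^2V/2)\big).$$
Hence the fraction of patterns costing at most $M(\mathbb E\,c(X)-t)$ is at most $e^{-Mt^2/(2V)}$. For $t^2=2kV\ln(8q^2)/D$, this equals $(8q^2)^{-N}$.

By Lemma 1, the probability that any such pattern is available is at most
$$q^{ND}(8q^2)^{-N}(4q^{2-D})^N=2^{-N}.$$
Otherwise, by (2), every allocation costs at least $(\rho_\ell-O(\delta))Mc(k)$. For large enough $C$, an algorithm with ratio $\rho_\ell-C\delta$, repeated a constant number of times, therefore separates YES from NO with high probability. This proves Theorem 1. ∎

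## 3. An algorithm matching the lower bound

Fix $d\ge2$ and put $\rho=\mathcal B(d+1)$. Hidden constants depend only on $d$. We may assume that $D$ exceeds any such constant, since we can increase $D$ and decrease $c_d$.

Write $\ell_r(x)=\sum_j\alpha_{r,j}x^j$, $\alpha_r=\alpha_{r,d}$ and $\alpha(S)=\sum_{r\in S}\alpha_r$. In terms of Stirling numbers, $c_r(x)=\sum_{m=1}^{d+1}\beta_{r,m}(x)_m$ with $\beta_{r,m}=\sum_j\alpha_{r,j}{j+1\brace m}\ge0$. Therefore
$$\mathrm{SC}(a)=\sum_{r,m}\beta_{r,m}\cdot\#\{\text{ordered $m$-tuples of distinct agents who all use }r\}.\tag{4}$$
Actions of different agents are treated as different objects, and $i(s)$ denotes the owner of action $s$.

### 3.1. The relaxation

A *site* is an agent or a resource. In an allocation, the *state* $U_i$ of an agent is its action. The state $U_r$ of a resource is the action using it if there is exactly one, and $\bot$ otherwise.

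For each set $S$ of at most $10D+d+3$ sites, the linear program has a distribution $\mu_S$ on their states. These distributions agree on common subsets. They are supported on states in which $U_r=s$ implies $r\in s$ and, when $i(s)\in S$, also $U_{i(s)}=s$.

Let $\mu(s_1,\dots,s_m)$ be the probability that the listed actions are all played, defined as zero if an owner repeats. Put $y_s=\mu(s)$. For each resource, the program also has the distribution of a load $Y_r\in\{0,\dots,N\}$, subject to
$$\Pr[Y_r=1]=\Pr[U_r\ne\bot],\qquad \mathbb E(Y_r)_m=\sum_{s_1,\dots,s_m\ni r}\mu(s_1,\dots,s_m)\quad(m\le d+1).$$
It minimizes $Z=\sum_r\mathbb E\,c_r(Y_r)$. Every allocation is feasible, so $Z\le\min\mathrm{SC}$.

A *rounding* is a procedure that produces a random allocation, and its *gain* is $\rho Z-\mathbb E\,\mathrm{SC}$. We need a gain of $\Omega(\delta Z)$.

Put $v_r=\mathbb EY_r$ and $z_r=\mathbb EY_r^{d+1}$. The *slack* is the following sum of non-negative terms:
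$$\sigma=\sum_r\Big[\alpha_r(z_r-v_r)+\alpha_r(z_r-v_r^2)+\sum_{j<d}\alpha_{r,j}\,\mathbb EY_r^{j+1}\Big].$$
The *core* of an action is
$$\hat s=\{r\in s:\ \alpha_r>0,\ v_r\le2,\ \Pr[U_r=s]\ge y_s/2\},$$
and its *weight* is $w(s)=\alpha(\hat s)$. Let $\hat v_{ir}$ be the sum of $y_s$ over the actions of $i$ whose core contains $r$, and let $\hat v_r=\sum_i\hat v_{ir}\le2$. For a function $f$ on pairs of actions, define
$$\langle f\rangle=\sum_{s,t}y_sy_t\,\alpha(\hat s\cap\hat t)\,f(s,t),\qquad\Gamma=\langle\mathbf 1[i(s)=i(t)]\rangle.$$

The next two lemmas show that only pairs of cores matter, up to errors of order $\sigma$.

**Lemma 2.**

*(a) $\sum_{r,m}\beta_{r,m}v_r^m\le\rho Z-\sigma$, and sampling the agents independently from $y$ has gain at least $\sigma+\Gamma$.*

*(b) $Z-8\sigma\le\langle1\rangle\le Z$ and $\sum_sy_sw(s)\le Z$.*

*(c) $\sum_r\sum_{m\ge2}v_r^{m-2}\big(\beta_{r,m}v_r^2-\alpha_r{d+1\brace m}\hat v_r^2\big)=O(\sigma)$.*

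**Lemma 3.** *Consider a rounding with marginals $y$, and functions $g,e$ from pairs of actions to $[0,1]$. Suppose that any actions $s_1,\dots,s_m$ with distinct owners, where $2\le m\le d+1$, are all played with probability at most*
$$\prod_ay_{s_a}\Big(1-\mathbf 1[m=2]\,g(s_1,s_2)+O\Big(\sum_{a\ne b}e(s_a,s_b)\Big)\Big)+O\Big(\sum_\pi\prod_{J\in\pi}\mu(s_J)\Big).$$
*Here $\pi$ ranges over the partitions of $\{1,\dots,m\}$ with a part of size at least two. Then the gain is at least $\langle g\rangle-O(\langle e\rangle+\sigma)$.*

The lifted variables let us coordinate actions that are visible from a small set of sites.

**Lemma 4.** *Let $C_1,\dots,C_N$ be disjoint sets of actions, called clusters. Let $S_1,\dots,S_N$ be sets of at most $10D+2$ sites, such that each $s\in C_k$ has its owner or a resource of its core in $S_k$. For a constant $C>0$ depending only on $d$, there are two roundings whose gains $G',G''$ satisfy*
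$$\langle\mathbf 1[s,t\text{ lie in the same cluster}]\rangle\le32G'+CG''+O(\sigma).$$

### 3.2. Large overlaps

The *relative overlap* of two actions is
$$x(s,t)=\frac{\alpha(\hat s\cap\hat t)}{\max\{w(s),w(t)\}},$$
taken to be zero for disjoint cores.

**Proposition 2.** *For each $\theta\in[1/D,1]$ there are four roundings whose largest gain $G$ satisfies $\sigma+\Gamma\le G$ and $\langle\mathbf 1[x\ge\theta]\rangle=O(G/\sqrt\theta)$.*

*Proof.* The first rounding is independent sampling, which gives $\sigma+\Gamma\le G$.

Write $s\sim t$ if the owners differ and $x(s,t)\ge\theta$. Since $\hat v_r\le2$, every $s$ satisfies $\sum_{t\sim s}y_t\le\Delta:=2/\theta\le2D$.

Let each agent $i$ draw two independent *candidates* $s_i^+,s_i^-$ from $y$. Two agents are *adjacent* if a candidate of one is related by $\sim$ to a candidate of the other. For actions $s,t$ with owners $i,j$, define:

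- $\eta(s,k)$, the probability that $i$ is adjacent to $k$, given $s_i^+=s$;
- $T(s,t)$, the expected number of common neighbours of $i$ and $j$, given $s_i^+=s$ and $s_j^+=t$, with $T(s,t)=0$ if $i=j$;
- $h(s,t)=\eta(s,j)+\eta(t,i)$.

Note that $\sum_k\eta(s,k)\le4\Delta$.

*Step 1: $\langle T\rangle=O(\Delta G)$.* For each agent $k$, run an independent copy of the candidate draw. Let $I_k$ be the set of agents $i$ for which $s_i^-$ is related to a candidate of $k$. Let $C_k'$ consist of the actions related to a candidate of $k$, together with all actions of the agents in $I_k$. Let $S_k$ consist of $I_k$ and the cores of the two candidates of $k$.

Keep $C_k'$ with probability $1/(16\Delta)$, and only if $|I_k|\le4\Delta+2$. Otherwise make $C_k'$ and $S_k$ empty. Let $C_k$ consist of the actions lying in $C_k'$ and in no other kept set. These clusters satisfy the hypothesis of Lemma 4.

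Take $s,t$ with distinct owners $i,j$. Before any set is discarded, $\sum_k\Pr[s,t\in C_k']=T(s,t)$. The event $s,t\in C'_k$ depends only on $s_k^\pm,s_i^-,s_j^-$. Given these, the expected number of other agents in $I_k$ is at most $2\Delta$, so the size test is passed with probability at least $1/2$. Each of $s,t$ lies in another kept set with probability at most $1/4$. Thus $s$ and $t$ share a cluster with probability at least $T(s,t)/(64\Delta)$.

Averaging Lemma 4 over the clusters supplies the second and third roundings, and proves the claim.

*Step 2: $\langle h\rangle=O(\sqrt\Delta\,G)$.* Put $\bar\eta_{rk}=\sum_{s:r\in\hat s}y_s\eta(s,k)$. By AM–GM,
$$\langle h\rangle=2\sum_{r,k}\alpha_r\hat v_{kr}\bar\eta_{rk}\le\sqrt\Delta\,\Gamma+\frac1{\sqrt\Delta}\Big\langle\sum_k\eta(s,k)\eta(t,k)\Big\rangle.$$
For equal owners the inner sum is at most $4\Delta$. For distinct owners it is at most $4T(s,t)$. Indeed, for $k\ne i,j$, the candidate $s_k^+$ makes $k$ adjacent to $i$ with probability at least $\eta(s,k)/2$. Independently, $s_k^-$ makes it adjacent to $j$ with probability at least $\eta(t,k)/2$. Now apply Step 1.

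*Step 3: the fourth rounding.* Draw the candidates, and let $\varepsilon=(K\Delta)^{-1/2}$ for a large constant $K$. Consider adjacent agents $i,j$ that both have degree at most $K\Delta$. Set $A_{ij}=1$ if all their related candidate pairs have equal superscripts, and $A_{ij}=-1$ if all have opposite superscripts. All other entries of $A$ are zero.

Let $\xi$ be a standard Gaussian vector. The coordinates of $(I-\varepsilon A)\xi/\sqrt2$ have variance at most one. Add independent Gaussian noise to make each variance one, and let each agent play the candidate given by the sign of its coordinate. The marginals are $y$, and the correlations are
$$\varrho_{ij}=-\varepsilon A_{ij}+\tfrac12\varepsilon^2(A^2)_{ij}.$$

The rounding is invariant under exchanging the two superscripts of an agent. So $s_1,\dots,s_m$ are all played with probability $2^m\prod_ay_{s_a}$ times the probability that their owners' coordinates are all positive, conditioned on $s^+_{i(s_a)}=s_a$ for all $a$.

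For Gaussians of unit variance, this orthant probability is at most $2^{-m}+\frac14\sum_{a<b}\max(\varrho_{ab},0)$ (Li and Shao 2002, Theorem 2.1). For $m=2$ it equals $\frac14+\frac1{2\pi}\arcsin\varrho$, and $\arcsin\varrho\le\varrho+\max(\varrho,0)$.

Under the conditioning, two actions $s,t$ of the tuple, with owners $i,j$, satisfy the following.

- $\Pr[A_{ij}=-1]\le h(s,t)$.
- $\Pr[A_{ij}=1]\ge\frac12\mathbf 1[s\sim t]-h(s,t)$ when $m=2$, since each degree exceeds $K\Delta$ with probability at most $1/4$.
- The expected number of common neighbours outside the tuple is at most $T(s,t)$.
- $\Pr[i,j\text{ adjacent}]\le\mathbf 1[s\sim t]+h(s,t)$. Summed over pairs, this bounds the common neighbours inside the tuple.

Lemma 3 therefore applies with $e=\min\{1,\varepsilon h+\varepsilon^2T+\varepsilon^2\mathbf 1[\sim]\}$ and some $g\ge\frac\varepsilon\pi(\mathbf 1[\sim]-2h)$. It gives
$$G\ge\frac\varepsilon\pi\langle\mathbf 1[\sim]\rangle-O\big(\varepsilon\langle h\rangle+\varepsilon^2\langle T\rangle+\varepsilon^2\langle\mathbf 1[\sim]\rangle+\sigma\big),$$
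with a hidden constant independent of $K$. For large $K$, the main term absorbs the third error. The other errors are $O(G)$ by Steps 1 and 2. Hence $\langle\mathbf 1[\sim]\rangle=O(\sqrt\Delta\,G)$, and pairs with equal owners add at most $\Gamma$. ∎

### 3.3. Small overlaps

**Proposition 3.** *Suppose that $\sigma+\Gamma\le\delta Z$ and*
$$\langle\mathbf 1[x\ge\theta]\rangle=O(\delta Z/\sqrt\theta)\quad\text{for all }\theta\in(0,1].\tag{5}$$
*Then the rounding constructed below has gain $\Omega(\delta Z)$.*

Integrating (5) gives
$$\langle\min(x,\theta)\rangle=O(\delta\sqrt\theta\,Z).\tag{6}$$
Let $Q=\lceil D^\gamma\rceil$. The notation $\tilde O$ hides a power of $Q$ whose exponent depends only on $d$. We take the constant $\gamma>0$ so small that all these powers are at most $D^{0.001}$.

#### 3.3.1. Trimming

The *trimmed set* of $s$ is
$$\check s=\Big\{r\in\hat s:\ \frac{w(s)}{QD}\le\alpha_r\le\frac{Qw(s)}D,\quad\hat v_{i(s)r}\le Q^{-3}\Big\}.$$
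Three actions form a *thin* triple if their owners are distinct and their trimmed sets pairwise share at most $Q^2$ resources.

**Lemma 5.** $\sum_{(s,u,u')\text{ thin}}y_sy_uy_{u'}\,\alpha(\check s\cap\check u\cap\check u')\ge Z/2$.

*Proof.* Use the norm $\|f\|^2=\sum_r\alpha_rf_r^2$. By Lemma 2(b), $\|\hat v\|^2\ge(1-o(1))Z$. The three conditions defining $\check s$ remove load vectors of squared norm at most $2Z/Q$, $\langle\mathbf 1[x\ge Q/D]\rangle$ and $2Q^3\Gamma$, respectively. Each is $o(Z)$.

The remaining load $\check v$ thus has $\sum_r\alpha_r\check v_r^2\ge(1-o(1))Z$ and $\sum_r\alpha_r\check v_r\le Z$. Cauchy–Schwarz gives $\sum_r\alpha_r\check v_r^3\ge(1-o(1))Z$.

A triple that is not thin contains a pair with equal owners or with $x\ge Q/D$. Such triples contribute at most $6\Gamma+6\langle\mathbf 1[x\ge Q/D]\rangle=o(Z)$. ∎

#### 3.3.2. The rounding

Each agent independently becomes a *left agent*, a *right agent* or a *chooser*, with equal probabilities. Left agents $k$ and right agents $l$ draw two candidates from $y$, written $u_k^\pm$ and $u_l^\pm$. Choosers draw $Q$ candidates. All draws are independent, and repeated draws count as separate candidates.

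The *cell* $F_{kl}$ consists of the resources in $\check u_k^+\cap\check u_l^+$ that lie in the trimmed set of no other "$+$" candidate. Cells are disjoint. For every action $s$ of a chooser, define a matrix indexed by the left and right agents:
$$H_s(k,l)=\mathbf 1\big[(s,u_k^+,u_l^+)\text{ is thin and }\check s\cap F_{kl}\neq\emptyset\big].$$
It has at most $D$ ones, and at most $Q^2$ in each row and column. For actions $s,t$ of choosers, put
$$M(s,t)=\frac1D\sum_{k,l}H_s(k,l)H_t(k,l)\in[0,1].$$

**Lemma 6.** *For every outcome of the roles and of the left and right candidates, $\sum_sy_sw(s)\sum_ty_tM(s,t)^2=\tilde O(\delta Z)$.*

*Proof.* Write $r\approx r'$ if both lie in one cell of size at most $Q^2$. Then $D\,M(s,t)$ is at most the number of pairs $r\approx r'$ with $r\in\check s$ and $r'\in\check t$. Let $\kappa(r_1,r_2)=\sum_sy_s\mathbf 1[r_1,r_2\in\check s]$. Since $w(s)\le QD\alpha_r$ for $r\in\check s$, the sum is at most
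$$\frac QD\sum_{r_1\approx r_1',\ r_2\approx r_2'}\alpha_{r_1}\kappa(r_1,r_2)\kappa(r_1',r_2')\le\frac{Q^7}D\sum_{r_1,r_2}\alpha_{r_1}\kappa(r_1,r_2)^2.$$
The inequality uses AM–GM, the bound on the cell size, and $\alpha_{r_1}\le Q^2\alpha_{r_1'}$, which holds within a trimmed set. The last sum equals $\sum_{s,t}y_sy_t\,\alpha(\check s\cap\check t)\,|\check s\cap\check t|$, which is at most $QD\langle x\rangle$. Apply (6) with $\theta=1$. ∎

A chooser's candidate $s$ is *live* if

- (i) $\sum_ty_tM(s,t)^2\le\delta D^{0.01}$, and
- (ii) $M(s,t)\le D^{-0.2}$ for every other candidate $t$ of any chooser.

Lemma 6 bounds the weight of the actions failing (i). Given (i), Markov's inequality shows that (ii) fails with probability at most $Q\delta D^{0.41}=o(1)$. Consequently
$$\frac1Q\,\mathbb E\sum_{s\text{ not live}}w(s)=o(Z).\tag{7}$$
From now on, $H_s$ is replaced by zero for candidates that are not live.

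Each left agent draws a standard Gaussian $\xi_k$, and each right agent draws a uniform sign $\zeta_l$. Each plays the candidate indicated by the sign of its draw.

Put $\varepsilon=1/\sqrt{2D}$ and $b_s=H_s\zeta$. For live $s,t$, the variable $\varepsilon^2b_s^\top b_t$ has mean $M(s,t)/2$ over $\zeta$. Its variance is at most $2\varepsilon^4\|H_s^\top H_t\|_F^2=\tilde O(1/D)$, because $H_s$ has operator norm at most $Q^2$.

Let $\Sigma_i=(\varepsilon^2b_s^\top b_t)$ be the resulting $Q\times Q$ matrix on the candidates of chooser $i$. Its mean has diagonal entries at most $1/2$ and other entries at most $D^{-0.2}$. By Chebyshev's inequality, all entries are within $1/(4Q)$ of their means except with probability $\tilde O(1/D)$, and then $\Sigma_i\preceq I$. In the exceptional case we say that $i$ *fails*, and it sets its vectors $b_s$ to zero.

Chooser $i$ gives its candidates the scores
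$$X_s=-\varepsilon\,b_s^\top\xi+\nu_s,$$
where $\nu$ is a fresh Gaussian vector with covariance $I-\Sigma_i$. It plays the candidate of highest score. Given the candidates and $\zeta$, the scores of one chooser are independent standard Gaussians. The only non-zero correlations are $-\varepsilon b_s(k)$ between $X_s$ and $\xi_k$, and $\varepsilon^2b_s^\top b_t$ between scores of different choosers.

#### 3.3.3. Expanding the cost

We use the following lemma, proved in the appendix.

**Lemma 7.** *Let $X$ be a centered Gaussian vector with covariance $I+E$, where $E$ has zero diagonal, and let $|f|\le1$. With $\mathbb E_0$ denoting expectation under covariance $I$,*
$$\mathbb Ef(X)=\mathbb E_0f+\sum_{a<b}E_{ab}\,\mathbb E_0[fX_aX_b]+O(\|E\|_F^2).$$

Fix the roles and candidates. Call an agent *present* at $r$ if one of its candidates contains $r$. Only tuples of present agents contribute to (4). For each such tuple, apply Lemma 7, for fixed $\zeta$, to the indicator that all its agents use $r$. This involves at most $(d+1)Q$ Gaussians. Then average over $\zeta$, which we include in $\mathbb E_0$.

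Let $M_{ij}\le D^{-0.2}$ be the largest value of $M(s,t)$ over live candidates of two distinct choosers $i,j$, and zero if there is no such pair. Each tuple has three sources of error.

- Failures have probability $\tilde O(1/D)$, and all terms of the expansion are $\tilde O(1)$ for every $\zeta$. Ignoring failures therefore costs $\tilde O(1/D)$.
- The remainder has mean $\tilde O(1/D+\sum M_{ij})$, with the sum over pairs in the tuple. This follows from $|b_s(k)|\le Q^2$ and the variance bound above.
- The first-order coefficient of two scores is at most one in absolute value, and depends on $\zeta$ only through the right agents in the tuple. Given their signs, $\varepsilon^2b_s^\top b_t$ has mean $M(s,t)/2+\tilde O(1/D)$ for live $s,t$, because the entries of $H_s^\top H_t$ are at most $Q^2$. So these terms obey the same bound as the remainder.

The zeroth-order terms sum to the cost of independent sampling, once we average over roles and candidates. Denoting the total of the three errors by $\mathrm{Err}$, we obtain
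$$\mathbb E\,\mathrm{SC}\le\rho Z-\varepsilon\,\mathbb E\sum_{s,k,l}H_s(k,l)\,\mathbb E_0[\mathrm{SC}\cdot X_s\xi_k\zeta_l]+\mathrm{Err}.\tag{8}$$

#### 3.3.4. The error term

The terms $\tilde O(1/D)$ add up to $\tilde O(Z/D)$ by Lemma 2(a). What remains is at most $\tilde O(1)$ times
$$\mathbb E\sum_r\sum_{m\ge2}\beta_{r,m}\sum_{s,t\ni r}M_{i(s)i(t)}\,(n)_{m-2}.$$
Here $s,t$ run over candidates of distinct choosers, and $n$ counts the other agents present at $r$. It is a sum of independent indicators with mean at most $Qv_r$, so $\mathbb E(n)_{m-2}\le(Qv_r)^{m-2}$. We divide the terms into three classes.

First, take the terms that come from monomials of $\ell_r$ of degree below $d$, or have $r\notin\hat s\cap\hat t$, or have $x(s,t)>D^{-0.2}$. By $M_{ij}\le D^{-0.2}$, Lemma 2(c) and (5), they total
$$\tilde O\big(D^{-0.2}(\sigma+\delta D^{0.1}Z)\big)=\tilde O(\delta D^{-0.1}Z).$$

Second, all other terms have $v_r\le2$. By a Chernoff bound, those with $n>Q^2$ total $\tilde O(Z/D)$.

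Third, in the remaining terms $(n)_{m-2}=\tilde O(1)$. By symmetry we may assume $w(s)\ge w(t)$, so that $\alpha(\hat s\cap\hat t)=x(s,t)w(s)$. By Cauchy–Schwarz, these terms total at most $\tilde O(1)$ times
$$\Big(\mathbb E\sum_{s,t}\alpha(\hat s\cap\hat t)\min(x,D^{-0.2})\Big)^{1/2}\Big(\mathbb E\sum_{s,t}w(s)M_{i(s)i(t)}^2\Big)^{1/2}.$$
The first expectation is $\tilde O(\delta D^{-0.1}Z)$ by (6). For the second, bound $M_{ij}^2$ by the sum of $M(s',t')^2$ over the candidates $s'$ of $i$ that satisfy (i) and all candidates $t'$ of $j$. Averaging over $t'$ and summing over $j$ gives $\tilde O(\delta D^{0.01})$, by (i). So the second expectation is $\tilde O(\delta D^{0.01}Z)$.

Altogether, $\mathrm{Err}\le\tilde O(\delta D^{-0.045}Z)=o(\delta Z)$.

#### 3.3.5. The main term

Under $\mathbb E_0$ the agents act independently. Expand $c_r$ as a multilinear function of the indicators that $i(s)$, $k$ and $l$ use $r$. Since $X_s,\xi_k,\zeta_l$ have mean zero, only the cubic coefficient survives in (8). Its expectation under $\mathbb E_0$ is
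$$\phi_r=\sum_{m\ge3}\beta_{r,m}(m)_3\,\mathbb E_0(W)_{m-3},$$
where $W$ is the load of the other agents. It does not depend on the candidates of the three agents, and $\phi_r\ge6\alpha_r$ because $d\ge2$.

Let $m_Q=\Theta(\sqrt{\ln Q})$ be the expected maximum of $Q$ independent standard Gaussians. Write $\mathbf 1_s$ for $\mathbf 1[r\in s]$. The sum over $s,k,l$ in (8) equals $m_Q\Psi/\sqrt{8\pi}$, where
$$\Psi=\frac1Q\sum_{s,k,l}H_s(k,l)\sum_r\phi_r\Big(\mathbf 1_s-\frac1{Q-1}\sum_{s'}\mathbf 1_{s'}\Big)(\mathbf 1_{u_k^+}-\mathbf 1_{u_k^-})(\mathbf 1_{u_l^+}-\mathbf 1_{u_l^-}),$$
and $s'$ runs over the other candidates of $i(s)$. The product expands into four positive and four negative terms.

Of the positive terms, keep only $\mathbf 1_s\mathbf 1_{u_k^+}\mathbf 1_{u_l^+}$, and only for $r\in\check s\cap F_{kl}$. A given triple receives the required roles with probability $1/27$. No other trimmed "$+$" candidate contains $r$ with probability at least $e^{-4}$, since the agents' probabilities are at most $Q^{-3}$ each and sum to at most $2$. Cells are disjoint, so a candidate that is not live loses weight at most $w(s)$. By Lemma 5 and (7), this term has expectation $\Omega(Z)$.

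In each negative term, one of $s,u_k^+,u_l^+$ is absent from the product of indicators. For $H_s(k,l)$ to be one, the trimmed sets of the other two must share at most $Q^2$ resources, and the trimmed set of the absent one must contain one of them. Over the draw of the absent candidate, this has probability at most $Q^2\cdot Q^{-3}$. Each negative term therefore has expected size $O(Q^{-1}\sum_{r,m}\beta_{r,m}v_r^m)=O(Z/Q)$.

Hence $\mathbb E\Psi=\Omega(Z)$. By (8), the gain is $\Omega(\varepsilon m_QZ)-o(\delta Z)=\Omega(\delta Z)$. This proves Proposition 3. ∎

### 3.4. Proof of Theorem 2

Solve the relaxation. Run the roundings of Proposition 2 for every power of two $\theta\in[1/D,1]$, run the rounding of Proposition 3, and return the cheapest allocation.

If a rounding from Proposition 2 has gain at least $\delta Z$, we are done. Otherwise $\sigma+\Gamma\le\delta Z$, and (5) holds for $\theta\ge2/D$. It also holds for smaller $\theta$, since $\langle1\rangle\le Z$. Proposition 3 then gives gain $\Omega(\delta Z)$. In both cases the expected cost is at most $(\rho-c_d\delta)Z\le(\rho-c_d\delta)\min\mathrm{SC}$.

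The linear program has size $n^{O_d(D)}$. Sampling with polynomially many bits of precision changes the expected cost by a negligible amount. ∎

### 3.5. Comparison with taxation mechanisms

Paccagnan and Gairing (2021) give taxes with price of anarchy at most $\mathcal B(d+1)$ on all games of degree $d$.

For the converse, take $N$ agents and $N$ resources of cost $x^d$, and let each agent choose any single resource. The optimum is $N$. Under any taxes the game is symmetric, so it has a mixed equilibrium in which all agents use the same distribution $p$ (Nash 1951). By convexity, its expected social cost is
$$\sum_{r,m}{d+1\brace m}(N)_m\,p_r^m\ \ge\ N\sum_m{d+1\brace m}\frac{(N)_m}{N^m}=(\mathcal B(d+1)-o(1))N.$$
Together with Theorems 1 and 2, this proves Corollary 1. ∎

## 4. Discussion and Conclusions

For polynomial costs of degree at least two, the equivalence between taxes and centralized algorithms holds only in the limit of large actions. For each fixed $D$, direct control gives a strictly better worst-case guarantee, and we have determined the order of the difference, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

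Three questions remain. We have not identified the leading constant. Our running time has an exponent that grows with $D$, and we do not know whether this is necessary. Finally, Theorem 1 covers general costs, while Theorem 2 relies on the finite non-negative expansion (4). It would be interesting to know whether a non-vanishing third difference is enough for the same rate, for example in maximum coverage with sets of bounded size.

## References

- Alaei S (2014). Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.* 43.
- Barak B, Moitra A, O'Donnell R, Raghavendra P, Regev O, Steurer D, Trevisan L, Vijayaraghavan A, Witmer D, Wright J (2015). Beating the random assignment on constraint satisfaction problems of bounded degree. arXiv:1505.03424.
- Bilò V, Vinci C (2019). Dynamic taxes for polynomial congestion games. *ACM Trans. Econ. Comput.* 7.
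- Caragiannis I, Kaklamanis C, Kanellopoulos P (2010). Taxes for linear atomic congestion games. *ACM Trans. Algorithms* 7.
- Carlson C, Kolla A, Li R, Mani N, Sudakov B, Trevisan L (2021). Lower bounds for Max-Cut in $H$-free graphs via semidefinite programming. *SIAM J. Discrete Math.* 35.
- Chan SO (2016). Approximation resistance from pairwise-independent subgroups. *J. ACM* 63.
- Cover T, Thomas J (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- Dubhashi D, Ranjan D (1998). Balls and bins: A study in negative dependence. *Random Structures Algorithms* 13.
- Feige U (1998). A threshold of $\ln n$ for approximating set cover. *J. ACM* 45.
- Fischer M, Gairing M, Paccagnan D (2023). Fair interventions in weighted congestion games. arXiv:2311.16760.
- Håstad J (2000). On bounded occurrence constraint satisfaction. *Inform. Process. Lett.* 74.
- Lee E, Manurangsi P (2024). Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. *ITCS*.
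- Lee E, Svensson O, Thiery T (2024). Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. arXiv:2409.17831.
- Li WV, Shao QM (2002). A normal comparison inequality and its applications. *Probab. Theory Related Fields* 122.
- Makarychev K, Sviridenko M (2018). Solving optimization problems with diseconomies of scale via decoupling. *J. ACM* 65.
- Meyers C, Schulz A (2012). The complexity of welfare maximization in congestion games. *Networks* 59.
- Nash J (1951). Non-cooperative games. *Ann. of Math.* 54.
- Paccagnan D, Chandan R, Ferguson B, Marden J (2021). Optimal taxes in atomic congestion games. arXiv:1911.09806.
- Paccagnan D, Gairing M (2021). In congestion games, taxes achieve optimal approximation. arXiv:2105.07480.
- Rosenthal R (1973). A class of games possessing pure-strategy Nash equilibria. *Internat. J. Game Theory* 2.
- Roughgarden T (2014). Barriers to near-optimal equilibria. *FOCS*.
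- Sherali H, Adams W (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3.
- Trevisan L (2001). Non-approximability results for optimization problems on bounded degree instances. *STOC*.

## Appendix. Additional material for Section 3

### A.1. Proof of Lemma 2

(a) For $1\le m\le j+1$ we have $v_r^m\le\mathbb EY_r^m\le\mathbb EY_r^{j+1}$. A monomial of degree $j<d$ therefore contributes at most $(\rho-1)\alpha_{r,j}\mathbb EY_r^{j+1}$, since $\mathcal B(j+1)\le\rho-1$. The leading monomial contributes at most $\alpha_r[\rho z_r-(z_r-v_r)-(z_r-v_r^2)]$. This is the first claim.

Under independent sampling, the $m$-th factorial moment of the load is at most $v_r^m$. For $m=2$ it is at most $v_r^2-\sum_i\hat v_{ir}^2$, which gives the second claim.

(b) Let $\alpha_r>0$. Consistency gives $\Pr[U_r=s]\le y_s$, and
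$$\sum_{s\ni r}(y_s-\Pr[U_r=s])=\mathbb E\big[Y_r\mathbf 1[Y_r\ge2]\big]\le z_r-v_r.$$
If $v_r\le2$, it follows that $v_r-\hat v_r\le2(z_r-v_r)$. If $v_r>2$, then $v_r^2\le z_r\le2(z_r-v_r)$. In both cases
$$v_r^2-\hat v_r^2\le8(z_r-v_r).\tag{9}$$
Since $\langle1\rangle=\sum_r\alpha_r\hat v_r^2$, the lower bound follows. The upper bounds follow from $v_r\le z_r$ and $v_r^2\le z_r$.

(c) Monomials of degree below $d$ contribute $O(\sigma)$, as in (a). For the leading monomial, use (9) when $v_r\le2$, and $v_r^m\le z_r\le2(z_r-v_r)$ otherwise. ∎

### A.2. Proof of Lemma 3

The assumed bound is non-negative, so we may sum it over all tuples of actions containing $r$, including those with repeated owners, and substitute into (4). The product terms give at most $\rho Z$ by Lemma 2(a). The terms with $g$ subtract at least $\langle g\rangle$. The terms with $e$ add $O(\langle e\rangle+\sigma)$ by Lemma 2(c).

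A partition $\pi$ contributes $\prod_{J\in\pi}\mathbb E(Y_r)_{|J|}$. Falling factorials are non-negative and non-decreasing on $\{0,1,2,\dots\}$. Since some part has size at least two, Chebyshev's association inequality bounds this product by
$$\mathbb E\prod_{J\in\pi}(Y_r)_{|J|}\le\mathbb E[Y_r^{m-1}(Y_r-1)]\le\mathbb EY_r^m-v_r.$$
Multiplying by $\beta_{r,m}$ and summing gives $O(\sigma)$. ∎

### A.3. Proof of Lemma 4

*Offers.* Let
$$f_k(i)=1-\tfrac14\sum_{k'<k}\ \sum_{s\in C_{k'}\cap\mathcal A_i}y_s\ \ge\ \tfrac34.$$
In steps $k=1,\dots,N$, sample independently from $\mu_{S_k}$. Each $s\in C_k$ appears as a state with probability at least $y_s/2$. When it appears, *offer* it to its owner according to a coin, chosen so that the overall offer probability is $p_k(s)=y_s/(4f_k(i(s)))\le y_s/3$.

Extending $S_k$ by the relevant owners shows two facts. An agent receives at most one offer per step. Any $m\le d+1$ given actions are all offered in one step with probability at most $\mu(s_1,\dots,s_m)$.

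Let $o_k(i,j)$ be the probability that both $i$ and $j$ receive offers in step $k$. Put $p_k(i)=o_k(i,i)$ and $o(s,t)=\sum_ko_k(i(s),i(t))\le1/3$. Since $f_{k+1}(i)=f_k(i)(1-p_k(i))$, the number $f_k(i)$ is the probability that $i$ has no offer before step $k$.

*First rounding.* Each agent plays its first offer. Then $s\in C_k$ is accepted in step $k$ with probability $y_s/4$. In a final step, agents without offers sample independently from the residual distribution that makes their marginals $y$.

Fix $s_1,\dots,s_m$ with distinct owners. Each can be taken either in the step of its cluster or in the final step, which gives at most $2^m$ *schedules*. Suppose that a schedule takes two actions in the same step $k\le N$. Independence of the steps then bounds its probability by $O(\prod_{J\in\pi}\mu(s_J))$, for a partition $\pi$ as in Lemma 3.

For any other schedule, compare its probability, step by step, with the product of the agents' individual probabilities. In step $k$, let $L$ be the set of agents scheduled later, who must receive no offer.

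- If no action is scheduled in step $k$, Bonferroni's inequality bounds the probability by $\prod_{i\in L}(1-p_k(i))+\sum_{i\ne j\in L}o_k(i,j)$.
- If $s$ is scheduled in step $k$, the probability is at most $p_k(s)$. This exceeds the individual product by a factor of at most $\exp(2\sum_{j\in L}p_k(j))$.

The final step is exactly independent. Since $p_k(i)\le1/3$, the overall factor is at most $\exp(O(\sum_{a\ne b}e(s_a,s_b)))=1+O(\sum_{a\ne b}e(s_a,s_b))$, where
$$e(s,t)=o(s,t)+\sum_k\mathbf 1[s\in C_k]\,p_k(i(t))\le2/3.$$
The individual products sum to $\prod_ay_{s_a}$ over all schedules. For two actions in one cluster, the schedule taking both in that cluster's step has product $y_sy_t/16$, and it was bounded separately. So Lemma 3 applies with $g=\frac1{16}\mathbf 1[\text{same cluster}]$.

Use the inner product with weights $\alpha_r$. Let $P_k=\sum_{s\in C_k}y_s\mathbf 1_{\hat s}$, and let $V_k$ be the sum of the vectors $(\hat v_{ir})_r$ over the agents with an offer in step $k$. The quantity to be bounded is $\Lambda=\sum_k\|P_k\|^2$, and $\langle o\rangle=\sum_k\mathbb E\|V_k\|^2$. Moreover,
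$$\langle e\rangle=\langle o\rangle+\sum_kP_k\cdot\mathbb EV_k\le\langle o\rangle+\sqrt{\Lambda\langle o\rangle}.$$
By AM–GM, $G'\ge\Lambda/32-O(\langle o\rangle+\sigma)$.

*Second rounding.* Generate the offers, and place in one group the agents whose first offer arrives in the same step. Agents without offers form singletons. Each group has at most $10D+2$ agents, so we can sample it afresh from its distribution $\mu$, independently of the other groups.

Given the groups, Lemma 3 applies with $g=\mathbf 1[\text{owners in the same group}]$ and $e=0$. Two agents both have no offer before step $k$ with probability at least $1/2$. Hence the owners of $s$ and $t$ share a group with probability at least $o(s,t)/2$, and $G''\ge\langle o\rangle/2-O(\sigma)$. Combining the two bounds proves the lemma. ∎

### A.4. Proof of Lemma 7

Let $p=\sum_{a<b}E_{ab}X_aX_b$, so that $\mathbb E_0p^2=\|E\|_F^2/2$. If $\|E\|_F>1/2$, the error is at most $2+\|E\|_F=O(\|E\|_F^2)$.

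Otherwise, let $L$ be the density of $X$ with respect to the standard Gaussian measure. Diagonalizing $E$ gives $\mathbb E_0L^2=\det(I-E^2)^{-1/2}$. Also $\mathbb E_0[Lp]=\mathbb Ep=\|E\|_F^2/2$. Therefore
$$\mathbb E_0(L-1-p)^2=\det(I-E^2)^{-1/2}-1-\tfrac12\|E\|_F^2=O(\|E\|_F^4).$$
The error equals $\mathbb E_0[f\cdot(L-1-p)]$, so Cauchy–Schwarz completes the proof. ∎
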